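# Coded Caching with Heterogeneous Distortion Measures: A Constant Gap for Linear Tasks and Approximate Separation under File-Wise Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies coded caching when each user has its own distortion measure, known at placement, so that the descriptions the users want need not be nested. Suppose first that the source is uniform over a finite vector space and that each user wants an arbitrary linear function of every sample of its requested file. An explicit linear program is shown to give the optimal delivery load within a factor of $13$. This holds for any number of files $N$ and users $K$, for arbitrary cache sizes or a total memory budget, and against all schemes, including nonlinear ones that code across files. Next, consider any finite-alphabet memoryless source and any distortion measures, with $N\ge K$. Every scheme that caches each file separately can then be replaced by a layered source code followed by per-layer XOR multicasting, at the cost of a factor $O(\log K)$ in both memory and load. As an application, under such placement, two systems whose requested functions have identical joint entropies can have trade-offs that differ by a polynomial factor in $K$.

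## I. Introduction

Users of the same content often need different things from it. One displays a region of a video, another displays a low-resolution version, and a third only computes features. Coded caching [1], [2] reduces peak traffic by filling the caches so that one transmission serves many users. It is natural to ask how much of this gain remains when the users' needs overlap in an arbitrary way.

When all users want whole files, the optimal load is known within a factor of $2.00884$ for equal caches [3]. Reference [4] gives a factor of $12$ for unequal caches and $N\ge K$. Caching with distortion requirements has been studied in [5]–[9]. In particular, Yang and Gündüz [5] give layered schemes, a cut-set bound, and exact results in two-user cases. Ibrahim, Zewail, and Yener [6] optimize uncoded placement and linear delivery under a total memory budget. They show that multicasting across layers helps for fixed cache sizes, and observe that the cut-set bound is met for large budgets. In [5] and [6], the users share one distortion measure, and a scalable code supplies nested layers in advance.

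With different distortion measures, no such layers are given. Two questions arise: what should replace them, and how far from optimal is a layered design? This work gives the following answers.

- For arbitrary *linear tasks*, a layered scheme is within a factor of $13$ of the information-theoretic optimum at the same cache sizes (Theorem 1). There is no restriction on $N$, $K$, the field, the dimensions, or the competing scheme. For large budgets the optimum is found exactly (Proposition 1).
- For arbitrary finite-alphabet sources and distortion measures with $N\ge K$, separating layered source coding from per-layer multicasting loses at most a factor $O(\log K)$ in memory and load, relative to all schemes with file-wise placement (Theorem 2).
- Under file-wise placement, the joint entropies of nonlinear tasks do not determine the trade-off, even within polylogarithmic factors (Proposition 2).

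To our knowledge, no constant-factor characterization for arbitrary linear tasks was previously available. Reference [10] gives inner and outer bounds for general requested functions, with a constant gap for uniform file requests. In cache-aided linear function retrieval [11], [12], all users choose from the same family of functions after placement. Here each user has its own function and chooses only the file. In linear computation broadcast [13], the side information is fixed instead of designed, and the problem contains index coding.

Several tools are borrowed. The subfile sizes are those of decentralized caching [2], [4]. The layers are selected in the manner of a Harder–Narasimhan filtration [14]. The converse telescopes Han's inequality as in multilevel diversity coding [15], and uses the Poisson-clock argument of [16] and the critical-subspace induction of [17]. These steps are proved below. Theorem 2 uses the strong functional representation lemma [18], and Proposition 2 uses conditionally independent copies as in [19].

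*Notation:* $[K]=\{1,\dots,K\}$, and vectors are boldface. Lengths and entropies are in $q$-ary symbols for linear tasks over $\mathbb F_q$, and in bits otherwise.

## II. System Model

A server holds independent files $\mathbf W=(W_1,\dots,W_N)$ and reaches $K$ users over an error-free multicast link. Each file consists of $F$ i.i.d. samples from a fixed distribution on a finite alphabet $\mathcal S$. User $k$ has a finite reconstruction alphabet, a finite-valued per-sample distortion measure $\Delta_k$, and a target $D_k$. After placement, user $k$ requests file $d_k\in[N]$, and the demand vector $\mathbf d$ becomes known to all.

**Definition 1.** A *caching scheme* consists of cache contents $Z_k$ and signals $X_{\mathbf d}$, which are fixed-length strings computed from $\mathbf W$, and decoders that reconstruct $W_{d_k}$ from $(Z_k,X_{\mathbf d})$. The placement is *file-wise* if each $Z_k$ is a concatenation of $N$ fixed-length strings, the $n$th being an arbitrary function of $W_n$.

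**Definition 2.** A pair $(R,\mathbf m)$ is *achievable* if, for every $\epsilon>0$, some scheme satisfies the following for all $k$ and $\mathbf d$:

- $Z_k$ has length at most $(m_k+\epsilon)NF$;
- $X_{\mathbf d}$ has length at most $(R+\epsilon)F$;
- user $k$ has expected per-sample distortion at most $D_k+\epsilon$.

The least such $R$ is $R^*(\mathbf m)$. Bounding only the average signal length over uniform $\mathbf d\in[N]^K$ defines $R^*_{\rm avg}(\mathbf m)$. For a total budget, $R^*(m_{\rm tot})$ is the infimum of $R^*(\mathbf m)$ over $\sum_km_k\le m_{\rm tot}$.

The achievable set is closed, and it is convex by memory sharing.

**Definition 3.** In a system with *linear tasks*, the samples are uniform on a finite-dimensional vector space over $\mathbb F_q$. Let $V$ be its space of linear forms. For a subspace $U\subseteq V$, let $U(W_n)$ be the values of the forms in $U$ on all samples of $W_n$, so that $H(U(W_n))=F\dim U$. User $k$ has a subspace $L_k$ of dimension $r_k$ and wants $L_k(W_{d_k})$. That is, $\Delta_k$ indicates an error in the values of $L_k$, and $D_k=0$.

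We write $U(\mathbf W)$ and $U(W_{\mathcal N})$ for the values on all files and on a set $\mathcal N$ of files. The layered problem of [6], in which user $k$ must recover the first $k$ layers, is the case $L_1\subseteq\dots\subseteq L_K$, up to scaling of rational rates. Coordinate subspaces model users that want arbitrary parts of each file.

## III. A Layered Caching Scheme

We begin with linear tasks. Choose a chain $0=G_0\subseteq G_1\subseteq\dots\subseteq G_J=V$. Layer $l$ has size $f_l=\dim G_l-\dim G_{l-1}$. The *piece* $L_{k,l}$ is a complement of $L_k\cap G_{l-1}$ in $L_k\cap G_l$, and its dimension is
$$a_{k,l}=\dim(L_k\cap G_l)-\dim(L_k\cap G_{l-1}).$$
The pieces of user $k$ span $L_k$.

A *configuration* consists of such a chain, an index $b\in\{0,\dots,J\}$, numbers $\tau_{b+1}\ge\dots\ge\tau_J\ge0$, and a partition of the pairs $(k,l)$ with $l>b$ into a unicast set $\mathcal U$ and a multicast set $\mathcal M$. We describe the scheme for rational $\tau_l$ and suitable $F$. Other values follow because the achievable set is closed.

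### A. Placement Phase

For $v=(k,l)\in\mathcal M$, put $p_v=1/(1+\tau_l)$. Divide the samples of each file into subfiles $W_{n,\mathcal T}$, $\mathcal T\subseteq\mathcal M$, of relative size
$$\pi(\mathcal T)=\prod_{v\in\mathcal T}p_v\prod_{v\in\mathcal M\setminus\mathcal T}(1-p_v).$$
User $k$ stores $L_{k,l}(W_{n,\mathcal T})$ for all $n$ whenever $(k,l)\in\mathcal T$. Hence
$$m_k=\sum_{l:(k,l)\in\mathcal M}\frac{a_{k,l}}{1+\tau_l}.\tag{1}$$

### B. Delivery Phase

The server sends $G_b(\mathbf W)$, and it sends $L_{k,l}(W_{d_k})$ for each $(k,l)\in\mathcal U$. For each nonempty $\mathcal T\subseteq\mathcal M$, it then forms the sample-by-sample sum
$$Y_{\mathcal T}=\sum_{(k,l)\in\mathcal T}W_{d_k,\mathcal T\setminus\{(k,l)\}},$$
padding with zeros as needed. The summand of $(k,l)$ has $\tau_l\pi(\mathcal T)F$ samples. For each $l>b$, the server takes $f_l$ forms that extend a basis of $G_{l-1}$ to one of $G_l$, and sends their values on the first $\tau_l\pi(\mathcal T)F$ samples of $Y_{\mathcal T}$.

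Every user can compute $G_b(Y_{\mathcal T})$. Since $\tau_l$ is nonincreasing, every user therefore knows all of $G_l(Y_{\mathcal T})$ on the first $\tau_l\pi(\mathcal T)F$ samples. If $(k,l)\in\mathcal T$, user $k$ evaluates $L_{k,l}$ on these samples. Each other summand is a subfile whose label contains $(k,l)$, so user $k$ cancels it from its cache. In this way it obtains its piece on every subfile it did not store. Because $\sum_{\mathcal T}\pi(\mathcal T)=1$, the load is at most
$$R=N\dim G_b+\sum_{l>b}\tau_lf_l+\sum_{(k,l)\in\mathcal U}a_{k,l}.\tag{2}$$

The signals of lower layers are reused to decode higher ones. This is why (2) charges layer $l$ for $f_l$ dimensions instead of $\dim G_l$.

### C. General Sources

Nonlinear descriptions do not commute with sums, so general sources need a different scheme.

**Definition 4.** A *layered source code* maps one source block to layers $B_1,\dots,B_J$ of rates $\gamma_l$. For each user $k$, it also produces a public string $P_k$ of rate $u_k$, a stored string $O_k$ of rate $o_k$, and pieces $A_{k,l}$ of rates $a_{k,l}$. Each $A_{k,l}$ must be a function of $(B_l,P_k)$. User $k$ reconstructs the block from $(P_k,O_k,A_{k,1},\dots,A_{k,J})$.

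Apply such a code to many blocks of each file, and choose numbers $\tau_l\ge1$. User $k$ stores $O_k$ for all files, and the server broadcasts $P_k$ for file $d_k$.

Each layer with $\gamma_l>0$ is then handled separately. Put $p_k=a_{k,l}/(a_{k,l}+\tau_l\gamma_l)$, and label the blocks by sets $\mathcal T\subseteq[K]$ in the corresponding proportions $\pi(\mathcal T)$. User $k$ stores $B_l$ on the blocks whose label contains $k$, which costs $p_k\gamma_l\le a_{k,l}/\tau_l$. For each nonempty $\mathcal T$, the server sends the XOR, over $k\in\mathcal T$, of the pieces $A_{k,l}$ of file $d_k$ on the blocks labeled $\mathcal T\setminus\{k\}$. Each term has rate $\tau_l\gamma_l\pi(\mathcal T)$, and the other users in $\mathcal T$ can compute it. A layer with $\gamma_l=0$ needs no transmission. This achieves
$$R=\sum_ku_k+\sum_l\tau_l\gamma_l,\qquad m_k=o_k+\sum_l\frac{a_{k,l}}{\tau_l}.\tag{3}$$

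We call $(R,\mathbf m)$ *achievable by separation* if, for every $\epsilon>0$, some such code and numbers $\tau_l\ge1$ meet the distortion targets within $\epsilon$ and make the right sides of (3) at most $R+\epsilon$ and $m_k+\epsilon$.

## IV. Formulation

For linear tasks, a finite family of configurations suffices. Let $\Sigma$ consist of those with
$$J=N+1,\qquad b=\min\{8,N\},\qquad \tau_l=\frac{\sqrt{13}\,N}{l-1}\ \ (b<l\le N),\qquad\tau_{N+1}=0,$$
and with any chain and any unicast set. Let $(R^{(s)},\mathbf m^{(s)})$ be given by (1) and (2) for $s\in\Sigma$. Memory sharing achieves the value of the linear program
$$R_{\rm lay}(\mathbf m)=\min_{\mathbf y\ge0}\ \sum_sy_sR^{(s)}\quad\text{subject to}\quad\sum_sy_s=1,\quad\sum_sy_s\mathbf m^{(s)}\le\mathbf m.\tag{4}$$
The program is feasible because unicasting every piece uses no memory. By duality,
$$R_{\rm lay}(\mathbf m)=\max_{\boldsymbol\lambda\ge0}\Big\{\min_{s\in\Sigma}\big(R^{(s)}+\boldsymbol\lambda\cdot\mathbf m^{(s)}\big)-\boldsymbol\lambda\cdot\mathbf m\Big\}.\tag{5}$$
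Here $\lambda_k$ is the price of memory at user $k$. Replacing the memory constraints in (4) by their sum defines $R_{\rm lay}(m_{\rm tot})$.

## V. Approximate Optimality of Layering

**Theorem 1.** *For linear tasks with any $q$, $N$, $K$, subspaces $L_1,\dots,L_K$, and cache sizes $\mathbf m\ge0$,*
$$\tfrac1{13}R_{\rm lay}(\mathbf m)\le R^*_{\rm avg}(\mathbf m)\le R^*(\mathbf m)\le R_{\rm lay}(\mathbf m).$$
*Consequently, $\frac1{13}R_{\rm lay}(m_{\rm tot})\le R^*(m_{\rm tot})\le R_{\rm lay}(m_{\rm tot})$ for every budget.*

The converse divides the load and the caches of an arbitrary scheme among the layers of a chain, although the scheme need not respect that chain.

Fix a scheme that meets Definition 2 with average load $R$, and a chain $0=G_0\subseteq\dots\subseteq G_{N+1}=V$. Let $\sigma_1,\dots,\sigma_K$ be independent uniform permutations of $[N]$, independent of the files. Let $X_i$ be the signal for the demand $(\sigma_1(i),\dots,\sigma_K(i))$. For $l\le N$, put
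$$x_l=l/N,\qquad X^l=(X_1,\dots,X_l),\qquad\mathcal N_{k,l}=\sigma_k([l]).$$
For $l=N+1$, give these three objects the same values as for $l=N$. Entropies are computed for fixed permutations and then averaged. Define
$$\alpha_l=\frac{I\big(X^l;G_l(\mathbf W)\mid G_{l-1}(\mathbf W)\big)}{NF},\qquad
\beta_{k,l}=\frac{H\big((L_k\cap G_l)(W_{\mathcal N_{k,l}})\mid X^l,G_{l-1}(\mathbf W)\big)}{NF}.$$
The next three lemmas are proved in Appendix A.

**Lemma 1.** *As $\epsilon\to0$,*
$$\sum_{l=1}^{N+1}\frac{\alpha_l}{x_l}\le R+o(1),\qquad\sum_{l=1}^{N+1}\beta_{k,l}\le m_k+o(1).$$

**Lemma 2.** *Let $l\le N$ and $\omega_k\in[0,1]$. Suppose that every subspace $U$ with $G_{l-1}\subseteq U\subseteq G_l$ satisfies*
$$\sum_kx_l\omega_k\big[\dim(L_k\cap G_l)-\dim(L_k\cap U)\big]\ge\dim G_l-\dim U.$$
*Then $\alpha_l+\sum_k\omega_k\beta_{k,l}\ge(1-1/e)f_l$.*

**Lemma 3.** *Let $\omega_k\ge0$. Suppose that every subspace $U\supseteq G_N$ satisfies*
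$$\sum_k\omega_k\big[\dim(L_k\cap U)-\dim(L_k\cap G_N)\big]\le\dim U-\dim G_N.$$
*Then $\alpha_{N+1}+\sum_k\omega_k\beta_{k,N+1}\ge\sum_k\omega_ka_{k,N+1}$.*

Lemma 3 loses no constant. This is what allows a comparison at the same cache sizes, even when the caches are nearly full and the load is close to zero.

*Proof of Theorem 1.* Only the first inequality remains to be shown. Fix $\boldsymbol\lambda\ge0$, and put
$$c=13,\qquad\omega_{k,l}=\min\{1,\lambda_kx_l/c\}.$$
For $l=1,\dots,N$ in turn, choose $G_l$ among the subspaces $G\supseteq G_{l-1}$ to maximize
$$\sum_kx_l\,\omega_{k,l}\dim(L_k\cap G)-\dim G.\tag{6}$$

*Lower bound.* By maximality, Lemma 2 applies to each $l\le N$ with the weights $\omega_{k,l}$, and Lemma 3 applies with the weights $\omega_{k,N}=\omega_{k,N+1}$. Multiply the inequality for layer $l$ by $c/x_l$, and use $c\,\omega_{k,l}/x_l\le\lambda_k$. Summing, applying Lemma 1, and letting $\epsilon\to0$ gives
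$$cR+\boldsymbol\lambda\cdot\mathbf m\ \ge\ 8.2\sum_{l=1}^N\frac{f_l}{x_l}+\sum_k\min\{1,\lambda_k\}\,a_{k,N+1}.\tag{7}$$
Here we used $13(1-1/e)>8.2$ and $c\,\omega_{k,N}=\min\{c,\lambda_k\}$.

*A matching configuration.* Take the configuration $s\in\Sigma$ with this same chain, and unicast a piece $(k,l)$ with $l>b$ exactly when $\lambda_k>1+\tau_l$. We bound the contribution of each layer to $R^{(s)}+\boldsymbol\lambda\cdot\mathbf m^{(s)}$.

A layer $l\le b$ contributes $Nf_l\le8f_l/x_l$. Layer $N+1$ contributes the last sum in (7). A layer with $9\le l\le N$ has $\tau_l=\sqrt c/x_{l-1}$ and contributes
$$\tau_lf_l+\sum_ka_{k,l}\min\Big\{1,\frac{\lambda_k}{1+\tau_l}\Big\}\le\frac{\sqrt c\,f_l}{x_{l-1}}+\sqrt c\sum_k\omega_{k,l-1}a_{k,l}.$$
The subspace $G_l$ was a candidate in (6) when $G_{l-1}$ was chosen. Hence $\sum_k\omega_{k,l-1}a_{k,l}\le f_l/x_{l-1}$, and the contribution is at most
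$$2\sqrt c\,\frac{l}{l-1}\,\frac{f_l}{x_l}\le\frac{9\sqrt{13}}4\,\frac{f_l}{x_l}\le8.2\,\frac{f_l}{x_l}.$$

Therefore $R^{(s)}+\boldsymbol\lambda\cdot\mathbf m^{(s)}\le13R+\boldsymbol\lambda\cdot\mathbf m$. Since $\boldsymbol\lambda$ was arbitrary, (5) gives $R_{\rm lay}(\mathbf m)\le13R$. Minimizing over $\mathbf m$ proves the budget statement. ∎

For large budgets, the same lemmas give the exact trade-off.

**Proposition 1.** *For linear tasks, not all zero, let*
$$\mu=\max_{G\ne0}\frac{\sum_k\dim(L_k\cap G)}{\dim G},$$
*attained at $G^*$. For all $N$ and $K$,*
$$R^*(m_{\rm tot})\ge\frac1\mu\Big(\sum_kr_k-m_{\rm tot}\Big),$$
*with equality when $0\le\sum_kr_k-m_{\rm tot}\le\mu\dim G^*/K$.*

*Proof.* For the inequality, apply Lemmas 1 and 3 with $G_N=0$ and $\omega_k=1/\mu$.

For equality, split each file into $K$ equal parts. User $k$ stores $L_k$ on all parts except part $k$, where it stores only a complement of $L_k\cap G^*$ in $L_k$. The server adds part $k$ of $W_{d_k}$ over all $k$, and sends the values of $G^*$ on this sum. User $k$ evaluates $L_k\cap G^*$ and cancels the other terms. The load is $\dim G^*/K$, and the total memory is $\sum_kr_k-\mu\dim G^*/K$. Memory sharing with full caching covers the interval. ∎

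For nested tasks with $L_1\ne0$, we have $\mu=K$ and $G^*=L_1$, which recovers [6, Remark 1] for the layered problem. We now turn to general sources.

**Theorem 2.** *Consider any finite-alphabet memoryless source and any distortion measures and targets as in Section II, with $N\ge K\ge2$. Let $J=\lceil\log_2K\rceil$. If $(R,\mathbf m)$ is achievable with file-wise placement and arbitrary delivery, then*
$$\big(4JR,\ (4J+3)\mathbf m\big)$$
*is achievable by separation, with $J$ layers and the same distortion targets.*

The proof is in Appendix B. Its main difficulty is that each piece must be an actual function of a layer and a public string, since otherwise other users cannot cancel it. High mutual information with the layer is not enough. The pieces are extracted from the given scheme by revealing a user's cache on random groups of the other files, one group at a time.

## VI. Discussion and Examples

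### A. Systems with Linear Tasks

The scheme behind Theorem 1 never codes across files in the placement phase, and each user stores only values that it wants. Thus all other placement techniques together can reduce the load by at most a constant factor.

**Example 1.** Let $\dim V=2$, let the $L_k$ be $K\ge2$ distinct lines, and let $N\ge K$ and $m_k=1-\delta$ with $0<\delta<1$. The tasks of any two users on the same file are independent. Unicasting the missing values costs $K\delta$, and delivering whole files costs at least $1+\delta$. However, one layer with $\tau_1=\delta/(1-\delta)$, together with Proposition 1 for $\mu=K/2$, gives
$$2\delta\le R^*(\mathbf m)\le\frac{2\delta}{1-\delta}.$$
A multicasting gain of order $K$ is therefore possible even when no two users want a common part.

**Example 2.** Let $g,h$ be a basis of $V$. Any number of users want $g$ and have memory $p_1>0$. Any number want $h$ or $g+h$ and have memory $p_2\in[p_1,1]$. The chain $\langle g\rangle\subset V$ achieves the load $(1/p_1-1)+(1/p_2-1)$. The users that want $g+h$ store neither $g$ nor $h$, and they decode by combining the signals of the two layers.

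### B. Systems with Nonlinear Tasks

One might hope to extend Theorem 1 to arbitrary requested functions through a formula in their joint entropies. Theorem 2 yields a converse that rules this out for file-wise placement.

**Proposition 2.** *For infinitely many $K$ and all $N\ge K$, there are two systems with the same source, in which each user wants a function of each sample losslessly, such that:*

1. *every set of tasks has the same joint entropy in both systems;*
2. *the first system achieves a pair $(R_0,\mathbf m_0)$ with file-wise placement;*
3. *the second achieves $(\kappa R_0,\kappa\mathbf m_0)$ with file-wise placement only if $\kappa=\Omega(K^{1/5}/\log^2K)$.*

The proof is in Appendix C.

## VII. Conclusion

We have studied coded caching when the users' requirements are not nested. For arbitrary linear tasks, layers chosen according to the memory prices attain the optimal load within a factor of $13$, against all schemes. For general finite-alphabet sources and distortion measures with $N\ge K$, a layered architecture is optimal within $O(\log K)$ in memory and load among schemes with file-wise placement.

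The constant $13$ is not claimed to be the best possible, and smaller constants are known when all tasks coincide [3], [4]. We do not know whether the logarithm or the placement restriction in Theorem 2 can be removed.

## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

The $N$ demand vectors are exchangeable, and each is uniform on $[N]^K$. Hence the averaged increment $H(X_{i+1}\mid X^i,G_l(\mathbf W))$ is nonincreasing in $i$, and so is $H(X^i\mid G_l(\mathbf W))/i$. For $l<N$, this gives
$$\frac{H(X^l\mid G_{l-1}(\mathbf W))}{l}=\frac{F\alpha_l}{x_l}+\frac{H(X^l\mid G_l(\mathbf W))}{l}\ge\frac{F\alpha_l}{x_l}+\frac{H(X^{l+1}\mid G_l(\mathbf W))}{l+1}.$$
For $l=N$, the left side equals $F(\alpha_N+\alpha_{N+1})$. For $l=1$, it equals $H(X_1)\le(R+\epsilon)F$. Telescoping proves the first bound.

From $(Z_k,X^l)$, user $k$ recovers $L_k(W_{\mathcal N_{k,l}})$ with per-sample error probability at most $\epsilon$. By Fano's inequality,
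$$
\begin{aligned}
H(Z_k\mid X^{l-1},G_{l-1}(\mathbf W))-H(Z_k\mid X^l,G_l(\mathbf W))
&\ge I\big(Z_k;G_l(\mathbf W)\mid X^l,G_{l-1}(\mathbf W)\big)\\
&\ge I\big(Z_k;(L_k\cap G_l)(W_{\mathcal N_{k,l}})\mid X^l,G_{l-1}(\mathbf W)\big)\\
&\ge NF(\beta_{k,l}-o(1)).
\end{aligned}
$$
The left sides, for $l=1,\dots,N+1$, sum to at most $H(Z_k)\le(m_k+\epsilon)NF$. ∎

### B. Proof of Lemma 2

Write $M_k=L_k\cap G_l$ and
$$C_n=\big(X^l,G_{l-1}(\mathbf W),G_l(W_1),\dots,G_l(W_{n-1})\big).$$
After averaging over the permutations, the chain rule gives
$$\sum_nH(G_l(W_n)\mid C_n)=NF(f_l-\alpha_l),\qquad\sum_{n\in\mathcal N_{k,l}}H(M_k(W_n)\mid C_n)\le NF\beta_{k,l}.\tag{8}$$

Mark each user $k$ with probability $\omega_k$, independently of everything else. Let $\mathcal K_n$ be the set of marked users with $n\in\mathcal N_{k,l}$, and put $E_n=G_{l-1}+\sum_{k\in\mathcal K_n}M_k$. For fixed permutations and marks,
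$$H(G_l(W_n)\mid C_n)\le\sum_{k\in\mathcal K_n}H(M_k(W_n)\mid C_n)+F(\dim G_l-\dim E_n).$$
Sum over $n$ and average. By (8), it suffices to prove $\mathbb E[\dim G_l-\dim E_n]\le f_l/e$.

The users belong to $\mathcal K_n$ independently, with probabilities $w_k=x_l\omega_k$. Give user $k$ an independent Poisson clock of rate $w_k$. Start from $G_{l-1}$, and add $M_k$ whenever clock $k$ rings. When the current subspace is $U$, its dimension grows at the expected rate
$$\sum_kw_k\big[\dim M_k-\dim(L_k\cap U)\big]\ge\dim G_l-\dim U.$$
The expected codimension $y(t)$ in $G_l$ therefore satisfies $y'\le-y$, so $y(1)\le f_l/e$. Clock $k$ rings by time $1$ with probability $1-e^{-w_k}\le w_k$. Hence $E_n$ can be coupled to contain the subspace reached at time $1$. ∎

### C. Proof of Lemma 3

We first prove an inequality of Brascamp–Lieb type.

*Claim.* Let $\iota$ be a nondecreasing function on the subspaces of a finite vector space $E$, with $\iota(0)=0$ and
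$$\iota(U)+\iota(U')\le\iota(U\cap U')+\iota(U+U').\tag{9}$$
If subspaces $M_k\subseteq E$ and weights $\omega_k\ge0$ satisfy $\sum_k\omega_k\dim(M_k\cap U)\le\dim U$ for all $U$, then $\sum_k\omega_k\iota(M_k)\le\iota(E)$.

We use induction on $\dim E$, the case $E=0$ being trivial. Discard the $M_k$ that are zero. Taking $U=M_k$ shows that $\omega_k\le1$. The admissible weights therefore form a polytope, and it suffices to treat a vertex.

Suppose that no constraint with $0\ne U\ne E$ is tight at this vertex. Then at most one weight is nonzero, and monotonicity proves the claim.

Otherwise, let such a $U$ be tight. The subspaces $M_k\cap U$ satisfy the hypothesis in $U$. The subspaces $(M_k+U)/U$ satisfy it in $E/U$, because for $U'\supseteq U$,
$$\sum_k\omega_k\dim\frac{(M_k+U)\cap U'}{U}=\sum_k\omega_k\big[\dim(M_k\cap U')-\dim(M_k\cap U)\big]\le\dim U'-\dim U.$$
Use (9) and the induction hypothesis, with the function $\iota(\cdot)-\iota(U)$ on the quotient:
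$$\sum_k\omega_k\iota(M_k)\le\sum_k\omega_k\iota(M_k\cap U)+\sum_k\omega_k\big[\iota(M_k+U)-\iota(U)\big]\le\iota(E).$$
This proves the claim.

Now take $E=V/G_N$, $M_k=(L_k+G_N)/G_N$, and
$$\iota(U/G_N)=\frac{I(X^N;U(\mathbf W)\mid G_N(\mathbf W))}{NF}=\dim(U/G_N)-\frac{H(U(\mathbf W)\mid X^N,G_N(\mathbf W))}{NF}.$$
Dimension is modular and conditional entropy is submodular, so (9) holds. The hypothesis of the lemma is that of the claim. Finally, $\iota(M_k)=a_{k,N+1}-\beta_{k,N+1}$ and $\iota(E)=\alpha_{N+1}$. ∎

## Appendix B: Proof of Theorem 2

Take a file-wise scheme, and absorb its slack $\epsilon$ into $R$, $m_k$, and $D_k$.

We may assume that user $k$ stores the same function $\varphi_k(W_n)$ of every file, with length at most $m_kF$. To arrange this, give each file $N$ segments and run $N$ copies of the scheme. In copy $i$, segment $n+i$ of file $n$ plays the role of file $n+i$, with indices modulo $N$. Further repetition makes $F$ as large as we wish.

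Let $X$ be the signal for the demand $(1,\dots,K)$, so that $H(X)\le RF$. Give the files $n\in[K]$ independent labels $\theta_n$, independent of the library, with
$$\Pr(\theta_n=0)=\frac12,\qquad\Pr(\theta_n=l)=\frac1{2J}\quad(l\in[J]).$$
Let $\mathcal Q_l$ be the set of files labeled $l$, and let $\mathcal Q_{<l}$ be the set with smaller labels. Let $Q$ consist of the labels and the files $W_{K+1},\dots,W_N$. Put $\tau_l=2^{J-l}$, so that $\tau_0\ge K$ and $\tau_J=1$. A function applied to a set of files acts on each file separately, and $W$ denotes a generic file.

**Step 1: The layers.** For $l=J,\dots,1$ in turn, choose a function $g_l$ of one file to maximize
$$I\big(X;g(W_{\mathcal Q_l})\mid Q,W_{\mathcal Q_{<l}},(g_j(W_{\mathcal Q_j}))_{j>l}\big)-\tau_lH(g(W))$$
over all functions $g$. A maximizer exists because a finite set has finitely many partitions. Let $g_0$ be constant, and define
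$$\Gamma=(g_{\theta_n}(W_n))_{n\in[K]},\qquad C_l=(Q,\Gamma,W_{\mathcal Q_{<l}}).$$
Comparing $g_l$ with a constant function and with $(g_l,\varphi_k)$ gives
$$\tau_lH(g_l(W))\le RF,\qquad I\big(X;\varphi_k(W_{\mathcal Q_l})\mid C_l\big)\le\tau_lm_kF.\tag{10}$$
Set $B_l=(g_0(W),\dots,g_l(W))$. Since $\sum_{j\ge l}\tau_j\le2\tau_l$,
$$\sum_{l=1}^J\tau_lH(B_l)\le2JRF.\tag{11}$$

**Step 2: Successive descriptions for each user.** Let $\Gamma_{-k}$ be $\Gamma$ without its $k$th entry. Define
$$T_{k,0}=(Q,X,\Gamma_{-k}),\qquad T_{k,l+1}=\big(T_{k,l},\varphi_k(W_{\mathcal Q_l\setminus\{k\}})\big)\quad(0\le l\le J),$$
and $T_{k,J+2}=(T_{k,J+1},\varphi_k(W_k))$. The reconstruction of user $k$ is a function of $T_{k,J+2}$.

The label $\theta_k$ enters these variables only as an independent component of $Q$. We may therefore condition on any value of $\theta_k$ when computing their information about $W_k$.

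First, we claim that
$$I(T_{k,l+1};W_k\mid T_{k,l})\le2\tau_lm_kF\qquad(0\le l\le J).\tag{12}$$
For $l=0$, this follows from $\tau_0\ge K$. For $l\ge1$, condition on $\theta_k=0$, and put
$$Y=\varphi_k(W_{\mathcal Q_l}),\qquad M=\big(Q,\Gamma,\varphi_k(W_{\mathcal Q_{<l}\setminus\{k\}})\big).$$
The files are independent given $M$, and $k\in\mathcal Q_{<l}$. Under this conditioning, the left side of (12) is
$$I(Y;W_k\mid X,M)\le I(Y;X,W_{\mathcal Q_{<l}}\mid M)=I(Y;X\mid C_l).$$
The event $\theta_k=0$ has probability $1/2$, so (10) proves (12). Also,
$$I(T_{k,J+2};W_k\mid T_{k,J+1})\le m_kF.\tag{13}$$

Second, $T_{k,l}$ says little about $W_k$ beyond layer $l$. For $0\le l\le J$, put $\delta_{k,l}=I(T_{k,l};W_k\mid g_l(W_k))$. Condition on $\theta_k=l$. Then $T_{k,l}$ is a function of $X$ and $(Q,\Gamma_{-k},W_{\mathcal Q_{<l}})$, and the latter triple is independent of $W_k$. Hence
$$\delta_{k,l}\le I(X;W_k\mid C_l,\theta_k=l).$$
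The files in $\mathcal Q_l$ are independent given $C_l$, so
$$\sum_k\Pr(\theta_k=l)\,\delta_{k,l}\le I(X;W_{\mathcal Q_l}\mid C_l).$$
By the chain rule, the right sides sum to at most $H(X)$. Therefore
$$\sum_k\sum_{l=0}^J\delta_{k,l}\le2JRF.\tag{14}$$

**Step 3: A deterministic source code.** From now on we retain only the channel from $W_k$ to $(T_{k,l})_l$. We apply these $K$ channels to one common file $W$.

The strong functional representation lemma [18, Theorem 1] states the following for finite random variables $S,T$. There is a finite $\Omega$, independent of $S$, such that $T$ is a function of $(S,\Omega)$ and
$$I(S;\Omega\mid T)\le\log_2(I(S;T)+1)+4.$$
Apply it for each value of $T_{k,l-1}$, with $T_{k,-1}$ constant, and take all the resulting auxiliaries to be independent. This realizes $T_{k,l}$ as a function of $(W,T_{k,l-1},\Omega_{k,l})$, where
$$I(W;\Omega_{k,l}\mid T_{k,l})\le\zeta:=\log_2(F\log_2|\mathcal S|+1)+4.$$
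For any function $B$ of $W$, it follows that
$$
\begin{aligned}
H(T_{k,l}\mid T_{k,l-1},B,\Omega_{k,l})&\le I(T_{k,l},\Omega_{k,l};W\mid T_{k,l-1},B)\\
&\le I(T_{k,l};W\mid T_{k,l-1},B)+\zeta.
\end{aligned}\tag{15}
$$
For $B=B_l$, the right side is at most $\delta_{k,l}+\zeta$, because $T_{k,l}$ contains $T_{k,l-1}$ and $B_l$ is a function of $W$ that contains $g_l(W)$.

Take many independent copies of this construction, and for now let everyone know the auxiliaries $\Omega_{k,l}$. Use lossless source coding with side information at both ends, as follows.

- Layer $l$ describes $B_l$.
- $P_k$ describes $T_{k,l}$ given $(T_{k,l-1},B_l)$, for each $l=0,\dots,J$.
- $A_{k,l}$ describes $T_{k,l}$ given $T_{k,l-1}$, for $l=1,\dots,J$.
- $O_k$ describes $T_{k,J+1}$ and $T_{k,J+2}$ given $T_{k,J}$.

Layer $l$ and $P_k$ determine $T_{k,0},\dots,T_{k,l}$ with vanishing error probability. We compute $A_{k,l}$ from these decoded sequences, so it is exactly a function of layer $l$ and $P_k$. From $P_k$, its pieces, and $O_k$, user $k$ recovers $T_{k,J+2}$, and hence its reconstruction, with vanishing error probability.

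The distortion measures are bounded. By the law of large numbers and Markov's inequality, one realization of the auxiliaries meets all $K$ targets with arbitrarily small slack. Fixing it gives a layered source code.

**Step 4: Rates.** We omit the terms $\zeta/F$ and the coding overheads, which can be made arbitrarily small. Equations (11)–(15) give
$$\sum_l\tau_l\gamma_l\le2JR,\qquad\sum_ku_k\le2JR,\qquad a_{k,l}\le2\tau_{l-1}m_k=4\tau_lm_k,\qquad o_k\le3m_k.$$
Substituting in (3) completes the proof. ∎

## Appendix C: Proof of Proposition 2

Let $t\ge64$ be a power of two, and put $K=t^5$ and $h=2\log_2t$. Choose $K$ disjoint subsets of $\mathbb F_{2^t}$, each of size $t^2=2^h$. A sample consists of a uniform polynomial $C$ of degree less than $t^2$ over this field and independent points $\xi_1,\dots,\xi_K$, where $\xi_k$ is uniform on the $k$th subset.

In the first system, user $k$ wants $(\xi_k,C(z_k))$ for a fixed point $z_k$ of the $k$th subset. In the second, it wants $(\xi_k,C(\xi_k))$. In both, any $j$ tasks have joint entropy $jh+t\min\{j,t^2\}$.

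When each $\xi_k$ is written as $h$ bits, the first system has linear tasks over $\mathbb F_2$. Let $G_1$ be spanned by the $t^3$ bits of $C$, let $G_2=V$, and multicast all pieces with $\tau_1=t$ and $\tau_2=0$. By (1) and (2), the load $R_0=t^4$ is achievable with memory $m_0=h+1$ at every user.

Now consider a layered source code for the second system, with block length $F$ and sufficiently small distortion. Suppose that (3) gives a load of at most $R'<K/2$ and memories of at most $m'<t/4$. We show that
$$1+\sqrt{R'm'}\ge t^3/64.\tag{16}$$
Below, $C$ and $\xi_k$ denote whole sequences of $F$ samples.

Put $Y_k=(P_k,A_{k,1},\dots,A_{k,J})$. All the $Y_k$ are functions of the layers and public strings, whose total rate is at most $R'$ because $\tau_l\ge1$. The $\xi_k$ are independent given $C$, so $\sum_kI(Y_k;\xi_k\mid C)\le R'F$. Also $\sum_ku_k\le R'$. Some user $k$ therefore has
$$I(Y_k;\xi_k\mid C)\le F\qquad\text{and}\qquad u_k\le1.$$
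For this user, the Cauchy–Schwarz inequality gives
$$\frac{H(Y_k)}F\le1+\sum_l\min\{a_{k,l},\gamma_l\}\le1+\sqrt{R'm'}.\tag{17}$$
Its task sequence $T$ satisfies $H(T\mid Y_k)\le tF/4$, by $o_k\le m'<t/4$ and Fano's inequality.

Draw $t^2/16$ conditionally independent copies of $\xi_k$ given $(C,Y_k)$, and let $\mathbf T$ collect the corresponding task sequences. Then
$$H(\mathbf T)\le H(Y_k)+t^3F/64.\tag{18}$$

Given the earlier copies, each copy has entropy at least $H(\xi_k\mid C,Y_k)\ge(h-1)F$. If it repeats an earlier point at some position with probability $p$, its conditional entropy at that position is at most $1+h-4p$. Hence $p\le1/2$ on average over the positions.

The copies thus contain at least $t^2/32$ distinct points per position on average. Each distinct evaluation divides the number of possible polynomials by $2^t$. Therefore $H(\mathbf T)\ge I(\mathbf T;C)\ge t^3F/32$. Together with (17) and (18), this proves (16).

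Finally, suppose that the second system achieves $\kappa(R_0,\mathbf m_0)$ with file-wise placement. By Theorem 2, it achieves $\rho(R_0,\mathbf m_0)$ by separation, where $\rho=(4\lceil\log_2K\rceil+3)\kappa$. Letting the slack vanish, at least one of the following holds:
$$\rho t^4\ge\frac{t^5}2,\qquad\rho(h+1)\ge\frac t4,\qquad1+\rho t^2\sqrt{h+1}\ge\frac{t^3}{64}.$$
In each case $\rho=\Omega(t/\log t)$, so $\kappa=\Omega(K^{1/5}/\log^2K)$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[4] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

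[5] Q. Yang and D. Gündüz, "Coded caching and content delivery with heterogeneous distortion requirements," arXiv:1608.05660.

[6] A. M. Ibrahim, A. A. Zewail, and A. Yener, "On coded caching with heterogeneous distortion requirements," arXiv:1802.10073.

[7] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-distortion-memory trade-offs in heterogeneous caching networks," arXiv:1905.09446.

[8] D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang, and D. Gündüz, "Coded caching with heterogeneous cache sizes and link qualities: The two-user case," arXiv:1802.02706.

[9] R. Timo, S. Saeedi Bidokhti, M. Wigger, and B. C. Geiger, "A rate-distortion approach to caching," arXiv:1610.07304.

[10] S. H. Lim, C.-Y. Wang, and M. Gastpar, "Information theoretic caching: The multi-user case," arXiv:1604.02333.

[11] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

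[12] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "Cache-aided general linear function retrieval," arXiv:2012.14394.

[13] Y. Yao and S. A. Jafar, "On the generic capacity of $K$-user symmetric linear computation broadcast," arXiv:2209.07602.

[14] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[15] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[16] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

[17] J. Bennett, A. Carbery, M. Christ, and T. Tao, "Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities," *Math. Res. Lett.*, vol. 17, no. 4, 2010.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

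[19] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.
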